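# The Double Nyström Error Bound: A Short Proof by Interlacing

Claude

*Autonomous unpublished manuscript*

## Abstract

The double Nyström method of Lim, Kim, Park and Jung rests on an error bound for the standard and one-shot Nyström methods. The bound assumes a positive eigengap and samples that are combinations of the mapped data with orthonormal coefficient vectors. Its derivation passes through the distance between the true and approximate principal subspaces. In this paper, we give a short proof that uses no subspace distance. Beyond the SVD, its only tool is the interlacing of singular values. For the same samples, the proof gives a stronger result that needs no eigengap: the Frobenius error of the approximate kernel matrix exceeds the optimum by at most the sum of eigenvalue errors.

## 1. Introduction

Nyström methods approximate a large kernel matrix $K=\Phi^\top\Phi$ from a small matrix $W$ of sample vectors. Two common rank-$k$ versions are the standard method (Williams & Seeger, 2001) and the one-shot method (Fowlkes et al., 2004). The accuracy of both depends on the choice of $W$.

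Lim et al. (2015), abbreviated LKPJ below, study samples $W=\Phi\tilde V_\ell$, where $\tilde V_\ell$ has orthonormal columns. Their main result, LKPJ Thm 3, bounds the errors of both methods in terms of $\sqrt{2\epsilon_2/\gamma_k}$. Here $\epsilon_2$ is the sum of eigenvalue errors of any $k$ columns of $\tilde V_\ell$, and $\gamma_k>0$ is the $k$-th eigengap of $K$. This theorem motivates their CAPS sampling scheme and their double Nyström method. A multilayer scheme followed in Lim et al. (2018). The work closest to our proof falls into two groups.

**Comparing Approximations** Writing a Nyström approximation in terms of an orthogonal projection is a standard device (Gittens & Mahoney, 2013; LKPJ Lem 2). LKPJ Lem 5 orders the eigenvalue errors of the two methods and of the samples. Pourkamali-Anaraki & Becker (2019) also show that the one-shot approximation is at least as accurate as the standard one in the trace norm. Nakatsukasa & Tang (2026, Prop 3.1), following Persson et al. (2023), record that Nyström eigenvalues dominate Ritz values.

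**Converting Errors** Gu (2015, Thm 3.4) compares the singular values of a residual, term by term, with the trailing singular values of the input. He thereby turns a Frobenius error bound into a spectral one. Tropp et al. (2017, Prop A.8) use the same idea to pass from the trace norm to the spectral norm. Drineas & Ipsen (2019) stress that low-rank approximation, unlike subspace approximation, needs no gap.

### 1.1. Our Contributions

We prove LKPJ Thm 3 in full by using interlacing once in each direction. We assume no result from the papers above. The ingredients are known or are close variants of known results, and the contribution is the shorter route through them.

#### 1.1.1. One Chain for Both Methods

In Section 3, upper interlacing treats both methods in one line, for samples $W=\Phi\tilde V_\ell$ as above (Lem 2). This reproves the part of LKPJ Lem 5 that the theorem needs.

#### 1.1.2. Error Bounds without Subspace Distance

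In Section 4, lower interlacing turns eigenvalue errors directly into approximation errors (Lem 3). This is the idea of Gu and of Tropp et al., applied to pass from the trace norm to the Frobenius norm. It replaces LKPJ Thm 2 and Lem 4. For the same samples we obtain gap-free bounds, which imply the original ones when $\gamma_k>0$ (Thm 1).

#### 1.1.3. Further Consequences

In Section 5, we recover the other two theorems of LKPJ from the same lemmas (Cor 1 and 2). We also bound the errors by the CAPS objective, again for $W=\Phi\tilde V_\ell$ (Cor 3).

## 2. Preliminaries

Let $\Phi\in\mathbb R^{d\times n}$ have the mapped data points as columns, and let $K=\Phi^\top\Phi$. We call a matrix *orthonormal* if its columns are orthonormal. For any matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values, continued by zeros, and put

$$\tau_k(M)=\sum_{i\le k}\sigma_i(M)^2 .$$

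The eigenvalues of $K$ are $\lambda_i=\sigma_i(\Phi)^2$, and $\gamma_k=\lambda_k-\lambda_{k+1}$. Throughout, $1\le k\le\operatorname{rank}(\Phi)$, which is automatic when $\gamma_k>0$. Let $u_i$ and $v_i$ be the left and right singular vectors of $\Phi$. We write $U_k=[u_1,\dots,u_k]$ and $K_k=\sum_{i\le k}\lambda_iv_iv_i^\top$.

**Definition 1** (Lim et al., 2015) *Let $\tilde U$ be an orthonormal matrix with $d$ rows and at most $k$ columns, and let $\tilde V_k\in\mathbb R^{n\times k}$ be orthonormal. The normalized reconstruction error and the sums of eigenvalue errors are*

$$\mathrm{NRE}(\tilde U)=\frac{\|\Phi-\tilde U\tilde U^\top\Phi\|_F}{\|\Phi\|_F},$$

$$\epsilon_1(\tilde U)=\tau_k(\Phi)-\|\Phi^\top\tilde U\|_F^2,\qquad \epsilon_2(\tilde V_k)=\tau_k(\Phi)-\|\Phi\tilde V_k\|_F^2 .$$

Our tool is Cauchy interlacing for singular values (see Horn & Johnson, 1991, Section 3.1). Its short proof is recalled in the supplementary material.

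**Lemma 1** (Interlacing) *If $M$ has $p$ columns and $X\in\mathbb R^{p\times q}$ is orthonormal, then for all $i\ge1$,*

$$\sigma_{i+p-q}(M)\le\sigma_i(MX)\le\sigma_i(M).$$

Squaring and summing the upper inequalities gives

$$\|MX\|_F^2\le\tau_k(M)\qquad\text{if } q\le k. \tag{1}$$

In particular, a matrix formed from at most $k$ columns of $M$ has squared Frobenius norm at most $\tau_k(M)$. Eqn (1) also shows that $\epsilon_1$ and $\epsilon_2$ lie in $[0,\operatorname{tr}(K)]$.

### 2.1. The Standard Nyström Method

Let the sample matrix have compact SVD $W=U_W\Sigma_WV_W^\top$, and put $C=\Phi^\top W$. A subscript $k$ on an SVD factor selects its $k$ leading components. LKPJ define the methods for $k\le\operatorname{rank}(W)$. We also allow a smaller rank, in which case all components are kept.

Each method chooses a coefficient matrix $A_k$. It returns the approximate principal directions $\tilde U_k=WA_k$ and the approximate kernel matrix

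$$\tilde K_k=CA_kA_k^\top C^\top=\Phi^\top\tilde U_k\tilde U_k^\top\Phi. \tag{2}$$

The standard method takes $A_k=V_{W,k}\Sigma_{W,k}^{-1}$, so that $A_kA_k^\top$ is the pseudo-inverse of the best rank-$k$ approximation of $W^\top W$. Hence

$$\tilde U_k^{nys}=U_{W,k}.$$

### 2.2. The One-Shot Nyström Method

The one-shot method forms $G=CV_W\Sigma_W^{-1}=\Phi^\top U_W$ and its leading right singular vectors $V_{G,k}$. It returns $GV_{G,k}V_{G,k}^\top G^\top$, which is Eqn (2) with $A_k=V_W\Sigma_W^{-1}V_{G,k}$. Hence

$$\tilde U_k^{osn}=U_WV_{G,k}.$$

Both $\tilde U_k^{nys}$ and $\tilde U_k^{osn}$ are orthonormal. Ties between singular values may be broken arbitrarily.

## 3. The Two Nyström Methods: One Chain of Inequalities

We first show that neither method increases the sum of eigenvalue errors.

**Lemma 2** *Let $W=\Phi\tilde V_\ell$ with $\tilde V_\ell\in\mathbb R^{n\times\ell}$ orthonormal, and let $\tilde V_k$ consist of any $k$ columns of $\tilde V_\ell$. Then*

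$$\epsilon_1(\tilde U_k^{osn})\le\epsilon_1(\tilde U_k^{nys})\le\epsilon_2(\tilde V_k).$$

*Proof.* We have

$$\|\Phi\tilde V_k\|_F^2\le\tau_k(W)=\|U_{W,k}^\top\Phi\tilde V_\ell\|_F^2\le\|\Phi^\top U_{W,k}\|_F^2\le\tau_k(G)=\|\Phi^\top U_WV_{G,k}\|_F^2. \tag{3}$$

The equalities come from the SVDs of $W$ and $G$. The first and last inequalities are Eqn (1), because $\Phi\tilde V_k$ consists of $k$ columns of $W$, and $\Phi^\top U_{W,k}$ of at most $k$ columns of $G$. The middle inequality holds because $\tilde V_\ell$ is orthonormal. Subtracting each term from $\tau_k(\Phi)$ proves the lemma. ∎

## 4. Error Analysis without Subspace Distance

### 4.1. The Eigenvalues of the Residual

The eigenvalues of the residual dominate those of the optimal residual, and the excesses add up to $\epsilon_1$. This observation gives the next lemma.

**Lemma 3** *Let $\tilde U$ be orthonormal with $d$ rows and at most $k$ columns, and let $\tilde K=\Phi^\top\tilde U\tilde U^\top\Phi$. Then*

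$$\mathrm{NRE}(\tilde U)^2=\mathrm{NRE}(U_k)^2+\frac{\epsilon_1(\tilde U)}{\operatorname{tr}(K)},\qquad \|K-\tilde K\|_F\le\|K-K_k\|_F+\epsilon_1(\tilde U).$$

*Proof.* By Pythagoras, $\mathrm{NRE}(\tilde U)^2=1-\|\Phi^\top\tilde U\|_F^2/\operatorname{tr}(K)$. Subtracting the same formula for $U_k$ gives the identity.

Complete $\tilde U$ to an orthogonal matrix $[\tilde U,Z]$, so that $K-\tilde K=(\Phi^\top Z)(\Phi^\top Z)^\top$. Since $Z$ has at least $d-k$ columns, Lem 1 shows that the $i$-th largest eigenvalue of $K-\tilde K$ is $\lambda_{k+i}+\delta_i$ with $\delta_i\ge0$. Taking the trace,

$$\sum_i\delta_i=\operatorname{tr}(K)-\|\Phi^\top\tilde U\|_F^2-\sum_i\lambda_{k+i}=\epsilon_1(\tilde U).$$

The triangle inequality in $\mathbb R^n$ now gives

$$\|K-\tilde K\|_F=\|(\lambda_{k+i}+\delta_i)_i\|_2\le\|(\lambda_{k+i})_i\|_2+\sum_i\delta_i=\|K-K_k\|_F+\epsilon_1(\tilde U).\qquad∎$$

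### 4.2. The Main Theorem

Combining the two lemmas gives the result. Eqns (6) and (7) are exactly LKPJ Thm 3.

**Theorem 1** *Let $W=\Phi\tilde V_\ell$ with $\tilde V_\ell^\top\tilde V_\ell=I_\ell$, and let $\tilde V_k$ consist of any $k$ columns of $\tilde V_\ell$. Then the standard and one-shot Nyström methods both satisfy*

$$\mathrm{NRE}(\tilde U_k)\le\mathrm{NRE}(U_k)+\sqrt{\frac{\epsilon_2(\tilde V_k)}{\operatorname{tr}(K)}}, \tag{4}$$

$$\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\epsilon_2(\tilde V_k). \tag{5}$$

*In particular, if $\gamma_k>0$, then*

$$\mathrm{NRE}(\tilde U_k)\le\mathrm{NRE}(U_k)+\sqrt{\frac{2\epsilon_2(\tilde V_k)}{\gamma_k}}, \tag{6}$$

$$\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\sqrt{\frac{2\epsilon_2(\tilde V_k)}{\gamma_k}}\,\operatorname{tr}(K). \tag{7}$$

*Proof.* By Eqn (2), Lem 3 applies to both methods, and Lem 2 gives $\epsilon_1(\tilde U_k)\le\epsilon_2(\tilde V_k)$. Together with $\sqrt{a+b}\le\sqrt a+\sqrt b$, this proves Eqns (4) and (5).

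Their excess terms are $\sqrt t$ and $t\operatorname{tr}(K)$, where $t=\epsilon_2(\tilde V_k)/\operatorname{tr}(K)\in[0,1]$. Since $\gamma_k\le\operatorname{tr}(K)$, we have $t\le\sqrt t\le\sqrt{\epsilon_2(\tilde V_k)/\gamma_k}$. Eqns (6) and (7) follow. ∎

The proof of the main theorem is now complete and uses nothing from Sections 5 and 6.

**Remark 1** *The coefficient of $\epsilon_2$ in Eqn (5) cannot be lowered. Take $\operatorname{rank}(K)=k+1$, $\gamma_k>0$, $\ell=k$ and $\tilde V_k=[v_1,\dots,v_{k-1},v_{k+1}]$. Then $\epsilon_2(\tilde V_k)=\gamma_k$ and $\|K-K_k\|_F=\lambda_{k+1}$. Both methods leave the residual $\lambda_kv_kv_k^\top$, so both sides of Eqn (5) equal $\lambda_k$.*

## 5. Consequences for KPCA and Sampling

The same lemmas give the other two theorems of LKPJ. The proofs for this section are in the supplementary material. We begin with LKPJ Thm 1, on sample-based kernel PCA (KPCA).

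**Corollary 1** *For any sample matrix $W$ of rank at least $k$, the matrix $\tilde U_k^{osn}$ minimizes the NRE among orthonormal $d\times k$ matrices with columns in $\operatorname{col}(W)$.*

Next is LKPJ Thm 2, with its constant $\sqrt2$ reduced to $1$.

**Corollary 2** *Let $\tilde U\in\mathbb R^{d\times k}$ be orthonormal, let $\tilde K=\Phi^\top\tilde U\tilde U^\top\Phi$, and let $\epsilon_0=\|U_k-\tilde U\tilde U^\top U_k\|_F$ be the subspace distance. Then*

$$\mathrm{NRE}(\tilde U)\le\mathrm{NRE}(U_k)+\epsilon_0,\qquad\|K-\tilde K\|_F\le\|K-K_k\|_F+\epsilon_0\operatorname{tr}(K).$$

CAPS, the first stage of the double Nyström method, seeks an orthonormal $\tilde V_\ell$ for which $\epsilon_2(\tilde V_\ell)=\tau_\ell(\Phi)-\|\Phi\tilde V_\ell\|_F^2$ is small. This objective also controls the errors.

**Corollary 3** *Under the assumptions of Thm 1, its conclusions remain true with $\epsilon_2(\tilde V_\ell)$ in place of $\epsilon_2(\tilde V_k)$.*

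**Remark 2** *LKPJ Lem 5 links the two quantities by asserting $\epsilon_2(\tilde V_k)\le\epsilon_2(\tilde V_\ell)$, which can fail. Take $K=\operatorname{diag}(2,1)$, $k=1$, and let $\tilde V_2$ have columns $(1,\pm1)^\top/\sqrt2$. Then $\epsilon_2(\tilde V_2)=0$, while each column has $\epsilon_2=1/2$. Neither LKPJ Thm 3 nor Cor 3 needs that inequality.*

## 6. Comparison

Tbl 1 sets the two routes side by side. The comparison is with the chain of results in the body of the LKPJ paper, as we did not have access to its supplementary proofs. We know of no simpler published proof of their theorem.

*Table 1.* Steps leading to Eqns (6) and (7).

| Step | LKPJ | This paper |
|---|---|---|
| From $\epsilon_2$ to $\epsilon_1$ | Lem 5 | The single chain in Eqn (3) |
| Subspace distance and its invariance | Def 3, Def 4, Lem 3 | Not needed |
| From $\epsilon_1$ to subspace distance | Lem 4, using the eigengap | Not needed |
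| Bound on the NRE | Thm 2, through subspace distance | Pythagoras |
| Bound on the kernel matrix error | Thm 2, through subspace distance | Interlacing and a trace |
| Resulting excess kernel matrix error | $\sqrt{2\epsilon_2/\gamma_k}\,\operatorname{tr}(K)$ | $\epsilon_2$ |

The original route shows that the computed subspace is close to the principal one, and then that close subspaces have similar errors. The first step is where the eigengap enters. Lem 3 avoids both steps, since it compares only the eigenvalues of the two residuals.

## 7. Conclusion

For samples $W=\Phi\tilde V_\ell$ with $\tilde V_\ell$ orthonormal, the error bound behind the double Nyström method follows from the two halves of interlacing. The upper half shows that neither Nyström method increases the sum of eigenvalue errors. The lower half shows that this sum bounds the excess Frobenius error. The resulting bound needs no eigengap, and its constant is sharp.

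## Supplementary Material

**Proof of Lem 1.** For $i>q$, both $\sigma_{i+p-q}(M)$ and $\sigma_i(MX)$ vanish, so let $i\le q$. The Courant–Fischer formula states that

$$\sigma_i(M)=\max_{\dim S=i}\ \min_{x\in S,\ \|x\|_2=1}\|Mx\|_2 .$$

Since $X$ is an isometry, $\sigma_i(MX)$ is the same maximum restricted to $S\subseteq\operatorname{col}(X)$. This gives the upper inequality. Every subspace of $\mathbb R^p$ of dimension $i+p-q$ meets $\operatorname{col}(X)$ in dimension at least $i$, which gives the lower one. ∎

**Proof of Cor 1.** Every competitor has the form $U_WX$, where $X$ is orthonormal with $k$ columns. By Eqn (1),

$$\|\Phi^\top U_WX\|_F^2=\|GX\|_F^2\le\tau_k(G),$$

with equality at $X=V_{G,k}$. Thus $\tilde U_k^{osn}$ minimizes $\epsilon_1$, and by Lem 3 it minimizes the NRE. ∎

**Proof of Cor 2.** Put $a_i=1-\|\tilde U^\top u_i\|_2^2\ge0$, so that $\epsilon_0^2=\sum_{i\le k}a_i$. The SVD of $\Phi$ gives $\|\Phi^\top\tilde U\|_F^2\ge\sum_{i\le k}\lambda_i(1-a_i)$. Hence

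$$\epsilon_1(\tilde U)\le\sum_{i\le k}\lambda_ia_i\le\epsilon_0^2\operatorname{tr}(K).$$

Therefore $t=\epsilon_1(\tilde U)/\operatorname{tr}(K)\in[0,1]$ satisfies $t\le\sqrt t\le\epsilon_0$, and Lem 3 gives both bounds. ∎

**Proof of Cor 3.** Starting Eqn (3) at its second term gives, for both methods,

$$\epsilon_1(\tilde U_k)\le\sum_{i\le k}\big(\lambda_i-\sigma_i(W)^2\big)\le\sum_{i\le\ell}\big(\lambda_i-\sigma_i(W)^2\big)=\epsilon_2(\tilde V_\ell)\le\operatorname{tr}(K).$$

The second inequality holds because every summand is nonnegative by Lem 1. The proof of Thm 1 now applies with $\epsilon_2(\tilde V_\ell)$ in place of $\epsilon_2(\tilde V_k)$. ∎
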